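# What Smooth Causal Generative Models Can Identify When Every Edge Is Confounded

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the observational equivalence classes of the model with which Causal Generative Neural Networks (CGNNs) handle hidden variables. In that model the two ends of every skeleton edge share a scalar noise. We take variables in $[0,1]$ and smooth mechanisms that are increasing diffeomorphisms in their private noise. Call the set of variables downstream of a noise its *reach*. For every skeleton and every DAG, the generated densities are exactly those of a smooth model with no directed edges and one hidden cause per maximal reach. One structure therefore generates all the densities of another if and only if each reach of the second lies in a reach of the first. In particular, any spanning tree oriented away from a root generates every smooth positive density exactly. The response of each variable to an intervention on its parents can also be prescribed without changing the observed density. For smooth positive densities on a connected skeleton with $d$ nodes, the penalized population score of CGNN at unrestricted width keeps at most $d-2$ edges, and this bound is attained.

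## 1 Introduction

Generative networks offer a direct approach to causal discovery: wire a generator along each candidate graph, and keep the graph whose samples best match the data. CGNN [Goudet et al., 2017] does so with a penalized Maximum Mean Discrepancy (MMD). Its theory shows that the right graph can fit the data, and leaves identifiability open. To allow for confounders, it attaches a shared noise to every skeleton edge, whether or not that edge is also oriented. We ask how far the guarantee can be strengthened in this model. Which wrong graphs can the data exclude?

Without confounders, a wrong graph is usually refuted by a conditional independence that it entails. Such independences can disappear under weak limits (see Shah and Peters [2020]). They do survive limits in total variation [Lauritzen, 2024], and weak limits under suitable equicontinuity [Boeken et al., 2026]. With confounders, inequality constraints also matter [Evans, 2016], and comparing structures is difficult. Ansanelli et al. [2025] determine the dominance order for three observed variables, and in part for four.

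Continuous variables behave differently from discrete ones. Pearl [1995] conjectured that the instrumental graph imposes no constraint when the treatment is continuous. Bonet [2001] treated discrete instruments and outcomes, and Gunsilius [2021] proved the conjecture with discontinuous mechanisms. Gunsilius also showed that continuity of the mechanisms excludes some irregular distributions. For general graphs, Evans [2021] used sums modulo 2 to characterize when *two* variables can have an arbitrary joint law while all the others remain independent. These results concern one graph, or one pair of variables at a time.

This paper describes the full joint model, for every structure in the confounded CGNN class, with smooth mechanisms and scalar noises. The only invariant is the family of maximal **reach sets** (Section 2). Our main result, Proposition 4, identifies each model with a network of independent hidden causes, of the kind studied by Fritz [2012]. It yields the complete inclusion order between structures and a sharp limit on the CGNN score (Section 3). The representations are exact, so replacing the MMD by another measure of fit does not help. Section 4 gives examples. We make no claim about networks of a small fixed width.

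## 2 The language of confounding: FCMs on a skeleton

A *structure* on $V=\{1,\dots,d\}$, $d\ge2$, is a pair $(\mathcal S,\mathcal G)$. The skeleton $\mathcal S$ is an undirected graph, and the DAG $\mathcal G$ is obtained by orienting some of its edges and dropping the others. A Functional Causal Model (FCM) on this structure is a system

$$X_i\leftarrow f_i\big(X_{\mathrm{Pa}(i)},\ (E_{ij})_{\{i,j\}\in\mathcal S},\ E_i\big),\qquad i\in V.\tag{1}$$

The private noises $E_i$ and the shared noises $E_{ij}=E_{ji}$ are independent and uniform on $I=[0,1]$. This is the model of Goudet et al. [2017, Section 3.4]. A *source* is a node with no parent.

### 2.1 Regular models and interventions

"Smooth" means $C^\infty$ up to the boundary of the cube in question. A *transition* is a smooth, strictly positive function $k(x\mid y)$ on $I\times I^m$ such that $\int_I k(x\mid y)\,dx=1$ for every $y$.

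An FCM is *regular* if each $f_i$ is smooth and is an increasing diffeomorphism of $I$ as a function of $E_i$. Equivalently, by the implicit function theorem, $f_i$ is the quantile function of a transition $k_i$. The observed density is then

$$p(x)=\int\prod_{i\in V}k_i\big(x_i\mid x_{\mathrm{Pa}(i)},(e_{ij})_j\big)\,de.\tag{2}$$

Let $\mathcal M(\mathcal S,\mathcal G)$ be the set of these densities.

The *response* of a non-source node $j$ is the density of $X_j$ under $\mathrm{do}(X_{\mathrm{Pa}(j)}=x_{\mathrm{Pa}(j)})$. It equals the average of $k_j$ over its shared noises.

### 2.2 Reach sets and network models

Let $\mathrm{De}(i)$ consist of $i$ and its descendants in $\mathcal G$. The *reach* of $E_i$ is $\mathrm{De}(i)$, and the reach of $E_{ij}$ is $\mathrm{De}(i)\cup\mathrm{De}(j)$. Reach sets are closed under taking descendants. Each $X_i$ is a function of the noises whose reach contains $i$. We write $\mathcal R(\mathcal S,\mathcal G)$ for the family of reach sets that are maximal under inclusion.

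For a family $\mathcal R$ covering $V$, the *network model* $\mathcal N(\mathcal R)$ is the set of densities

$$p(x)=\int\prod_{i\in V}g_i\big(x_i\mid (u_R)_{R\in\mathcal R,\ R\ni i}\big)\,du.\tag{3}$$

Here the $g_i$ are transitions, and each hidden cause $u_R$ ranges over a unit cube of any finite dimension. No observed variable acts on another.

The following constraint is a form of the covariance tests of Kela et al. [2020]. Steudel and Ay [2015] give an entropic counterpart. We include a proof for completeness.

**Proposition 1. A constraint on sets that no noise covers.** *Consider an FCM (1) with arbitrary measurable real-valued mechanisms. If $A\subseteq V$ lies in no reach set, then every bounded measurable $\varphi$ satisfies*

$$\mathrm{Var}\sum_{i\in A}\varphi(X_i)\le(|A|-1)\sum_{i\in A}\mathrm{Var}\,\varphi(X_i).\tag{4}$$

*Proof.* Write the Hoeffding decomposition $\varphi(X_i)-\mathbb E\varphi(X_i)=\sum_W\varphi_{i,W}$, where $W$ ranges over nonempty sets of noises. Components with different $W$ are orthogonal. Moreover, $\varphi_{i,W}=0$ unless every noise in $W$ reaches $i$. For each $W$, at most $|A|-1$ of the components with $i\in A$ are therefore nonzero. Cauchy–Schwarz gives
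$$\mathbb E\Big(\sum_{i\in A}\varphi_{i,W}\Big)^2\le(|A|-1)\sum_{i\in A}\mathbb E\varphi_{i,W}^2.$$
Summing over $W$ proves (4). ∎

## 3 Classifying confounded generative models

### 3.1 Passing inputs across a confounded edge

Suppose that a parent $x$ has inputs $y$, and that the mechanism of its child $z$ uses $y$ as well as further inputs $t$. We show that one shared scalar noise lets the child do without $y$. Allowing an arbitrary $t$, and staying within the class of transitions, will let us iterate the step over a graph.

The idea of using a confounder as a key goes back to Pearl [1995] and Evans [2021]. Below, finitely many large messages are sent on lacunary frequencies, as in Riesz products. A Fourier series carries the remainder.

**Proposition 2. An exact smooth channel.** *Let $k(x\mid y)$, $q(z\mid x,y,t)$ and $h(z\mid x,t)$ be transitions, with $y\in I^m$, $m\ge1$, and $t\in I^l$, $l\ge0$. There are transitions $\tilde k(x\mid y,e)$ and $\tilde q(z\mid x,t,e)$, with $e\in I$, such that for all $x,y,z,t$,*

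$$\int_I\tilde k\,\tilde q\,de=k\,q,\qquad\int_I\tilde q\,de=h.\tag{5}$$

*Proof.* Choose $0<\mu\le1$ and $\Gamma\ge3$ such that $k,q,h$ take values in $[\mu,\Gamma]$. Set
$$\eta=\frac{\mu}{20\Gamma},\qquad\delta=\frac{\eta\mu}{10}.$$

*Step 1: decomposing into messages.* We first construct an expansion

$$kq=\sum_{a=1}^N b_a(y)\,g_a(x)\,q_a(z\mid x,t)+\sum_{n>N}\varepsilon_n^2\,\tau_n(y)\,g_n(x)\,q_n(z\mid x,t)\tag{6}$$

in which all the $g$'s and $q$'s are transitions, and:

- i) the $b_a$ are smooth, nonnegative and sum to 1, and $g_a,q_a\in[\mu,\Gamma]$ for $a\le N$;
- ii) $\varepsilon_n\ge0$, $\sum_n\varepsilon_n\le\delta$, and $\varepsilon_n$ decays faster than every power of $n$;
- iii) $|\tau_n|\le1$, $g_n\le2$ and $q_n\le3$, and each $C^r$ norm of $\tau_n,g_n,q_n$ grows at most polynomially in $n$.

For the first sum, take the tensor Bernstein polynomial of degree $\nu$ of $kq$ in the variable $y$. Thus $g_a=k(\cdot\mid y_a)$ and $q_a=q(\cdot\mid\cdot,y_a,\cdot)$ at the grid points $y_a$, and i) holds. Let $\Delta$ be the remainder. Bernstein polynomials of a smooth function converge together with their derivatives. So the $y$-derivatives of $\Delta$ of order at most $4m+4$ tend to zero as $\nu\to\infty$, uniformly in all variables.

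Expand $\Delta=\sum_{\alpha\in\mathbb N^m}T_\alpha(y)\Delta_\alpha(x,z,t)$ in the tensor Chebyshev polynomials of $I^m$. The substitution $y_j=(1+\cos\vartheta_j)/2$ turns this into the Fourier series of a smooth periodic function. Integration by parts gives
$$\|\Delta_\alpha\|_\infty\le c_\nu(1+|\alpha|)^{-4m-4},\qquad c_\nu\to0.$$
It also shows that, for fixed $\nu$, each $C^r$ norm of $\Delta_\alpha$ decays faster than every power of $|\alpha|$.

Put $\varepsilon_\alpha=\sqrt2\,\|\Delta_\alpha\|_\infty^{1/4}$, and fix $\nu$ so large that $2\sum_\alpha\varepsilon_\alpha\le\delta$. Define $G_\alpha=1+\Delta_\alpha/\varepsilon_\alpha^2$, with $G_\alpha=1$ if $\Delta_\alpha=0$. Then $|G_\alpha-1|\le\varepsilon_\alpha^2/4\le1/2$. The Landau–Kolmogorov inequality on a cube,
$$\|f\|_{C^r}\le C_r\|f\|_\infty^{1/2}\|f\|_{C^{2r}}^{1/2},$$
shows that each $C^r$ norm of $G_\alpha$ is bounded uniformly in $\alpha$.

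The function $\int\Delta\,dz$ does not depend on $t$, and its integral in $x$ is zero. Each $\Delta_\alpha$ inherits both properties, since it is a weighted integral of $\Delta$ over $y$. Hence $g_\alpha=\int G_\alpha\,dz$ is a density in $x$ alone, and $q_\alpha=G_\alpha/g_\alpha$ is a transition. They satisfy $g_\alpha\le2$ and $q_\alpha\le3$. Finally,
$$T_\alpha\Delta_\alpha=\varepsilon_\alpha^2\,T_\alpha\,g_\alpha q_\alpha+\varepsilon_\alpha^2\,(-T_\alpha)\cdot1\cdot1.$$
List these terms, two for each $\alpha$, by increasing $|\alpha|$. We have $|T_\alpha|\le1$, and the derivatives of $T_\alpha$ grow polynomially in $|\alpha|$. This gives (6) with ii) and iii).

For every index $n\ge1$, including $n\le N$, let $F_n(x)=\int_0^xg_n$.

*Step 2: coding the large messages.* All trigonometric polynomials below have period 1. Let $B(\theta)=\cos^{2L}(\pi\theta)$, with $L$ so large that the mean $\beta$ of $B$ satisfies $N\beta\le\eta$. Let $K\ge0$ be a Fejér kernel of mean 1 with $\rho:=\int_0^1KB\ge1-\eta$. Let $D$ bound the degrees of $B$ and $K$, and put
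$$M=2D+1,\qquad\theta_a=F_a(x)+M^ae\qquad(1\le a\le N).$$

A sum $\sum_a\ell_aM^a$ with integers $|\ell_a|\le2D$ vanishes only if every $\ell_a$ does. Consider a trigonometric polynomial of degree at most $2D$ in each $\theta_a$. For fixed $x$, its integral over $e\in I$ therefore equals its mean over independent uniform $\theta_1,\dots,\theta_N$.

Define encoders and decoders by
$$w_a=(1-\eta)\big(K(\theta_a)-1\big),\qquad v_a=\kappa\,\big(B(\theta_a)-\beta\big)\prod_{c\ne a}\big(1-B(\theta_c)\big),$$
where $\kappa^{-1}=(1-\eta)(\rho-\beta)(1-\beta)^{N-1}$. Since $\kappa^{-1}\ge1-4\eta$, we have $\kappa\le1+8\eta\le2$. The averaging property gives, for every $x$,

$$\int w_a\,de=\int v_a\,de=0,\qquad\int w_av_c\,de=\mathbf 1_{a=c}.\tag{7}$$

Indeed, for $a\ne c$ the only factor depending on $\theta_c$ is $B(\theta_c)-\beta$, which has mean zero. For $a=c$, use $\int(K-1)(B-\beta)=\rho-\beta$.

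*Step 3: coding the remainder.* For $n>N$, put
$$\psi_n=\sqrt2\cos\!\big(2\pi[F_n(x)+(M^{N+1}+n)e]\big).$$
The frequencies in $e$ of $w_a$ and $v_a$ are smaller than $M^{N+1}$ in absolute value. For fixed $x$, the $\psi_n$ are thus orthonormal in $L^2(de)$, and orthogonal to $1$ and to every $w_a$ and $v_a$. Define

$$\tilde k=\sum_{a\le N}b_ag_a(1+w_a)+\sum_{n>N}\tau_ng_n(\varepsilon_n^2+\varepsilon_n\psi_n),$$

$$\tilde q=h+\sum_{a\le N}v_a(q_a-h)+\sum_{n>N}\varepsilon_n\psi_n(q_n-h).$$

By ii) and iii), both series converge uniformly with all their derivatives. The function $\tilde k$ involves neither $z$ nor $t$, and $\tilde q$ does not involve $y$. By (7) and orthogonality, $\int\tilde q\,de=h$ and
$$\int\tilde k\tilde q\,de=\sum_{a\le N}b_ag_a\,[h+(q_a-h)]+\sum_{n>N}\varepsilon_n^2\tau_ng_n\,[h+(q_n-h)]=kq.$$

*Step 4: normalization and positivity.* Clearly $\int\tilde q\,dz=1$. The substitution $s=F_a(x)$ gives
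$$\int g_aw_a\,dx=(1-\eta)\int_0^1\big(K(s+M^ae)-1\big)\,ds=0.$$
In the same way, $\int g_n\psi_n\,dx=0$. Hence $\int\tilde k\,dx=\sum_ab_a+\sum_n\varepsilon_n^2\tau_n$. This equals 1, by integrating (6) in $z$ and $x$.

The finite sum in $\tilde k$ is at least $\eta\mu$. The series is at most $5\delta=\eta\mu/2$ in absolute value. So $\tilde k>0$.

For $\tilde q$, write $v_a=v_a'-v_a''$, where $v_a'=\kappa B(\theta_a)\prod_{c\ne a}(1-B(\theta_c))\ge0$ and $0\le v_a''\le\kappa\beta$. The numbers $v_a'/\kappa$ are the probabilities of disjoint outcomes of independent coin tosses. Thus $\sigma:=\sum_av_a'\le1+8\eta$, while $\sum_av_a''\le2\eta$. It follows that
$$h+\sum_av_a(q_a-h)\ \ge\ (1-\sigma)h+\sigma\mu-2\eta\Gamma\ \ge\ \mu-10\eta\Gamma=\mu/2.$$
The series in $\tilde q$ is at most $2\Gamma\delta=\mu^2/100$ in absolute value. So $\tilde q>0$. ∎

**Proposition 3. Scalar summaries.** *Every transition $q(z\mid y,t)$ can be written as*
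$$q(z\mid y,t)=\int_Is(\theta\mid y)\,q'(z\mid t,\theta)\,d\theta$$
*with transitions $s$ and $q'$.*

*Proof.* Apply Proposition 2 with $k=h=1$, regarding $q$ as constant in $x$. Put $s(\theta\mid y)=\tilde k(0\mid y,\theta)$ and $q'(z\mid t,\theta)=\tilde q(z\mid0,t,\theta)$. The claimed identity is (5) at $x=0$. Integrating it in $z$ gives $\int s\,d\theta=1$. ∎

### 3.2 Representing confounded FCMs as networks

**Proposition 4. Only reach matters.** *For every structure,*
$$\mathcal M(\mathcal S,\mathcal G)=\mathcal N\big(\mathcal R(\mathcal S,\mathcal G)\big).$$
*Moreover, let $p$ belong to this set, and choose any transition $h_j(x_j\mid x_{\mathrm{Pa}(j)})$ for each non-source node $j$. Then some regular FCM on $(\mathcal S,\mathcal G)$ has density $p$ and responses $h_j$.*

*Proof.* Number the nodes in topological order. We repeatedly rewrite two factors of a product of transitions, using a pointwise identity. The other factors are unaffected, even if they involve the same variables. When an input occurs in both $y$ and $t$, we apply Proposition 2 with two separate copies of it and then set the copies equal.

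*Part 1: from (2) to (3).* We remove the dependence on $x_1,x_2,\dots$ in turn from the transitions of their children. Throughout, every noise is labelled by a reach set and enters only the transitions of nodes in that set. This holds initially.

When $i$ is treated, its parents have already been treated. So $k_i=k_i(x_i\mid y)$ for a vector $y$ of noises. Their labels contain $i$, and hence contain $\mathrm{De}(i)$. Let $j$ be a child of $i$. By Proposition 3,
$$k_j(x_j\mid x_i,t)=\int s(\theta\mid x_i)\,q'(x_j\mid t,\theta)\,d\theta.$$
Bayes' rule gives transitions $\pi$ and $k_i'$ such that
$$k_i(x_i\mid y)\,s(\theta\mid x_i)=\pi(\theta\mid y)\,k_i'(x_i\mid y,\theta).$$
Let $Q(y,\cdot)$ be the quantile function of $\pi(\cdot\mid y)$, which is jointly smooth. Then
$$k_ik_j=\int_Ik_i'\big(x_i\mid y,Q(y,\omega)\big)\;q'\big(x_j\mid t,Q(y,\omega)\big)\,d\omega.$$
Take these two factors as the new $k_i$ and $k_j$, and label the new noise $\omega$ by $\mathrm{De}(i)$. The labelling rule still holds, and $k_j$ no longer depends on $x_i$. Repeat for each child of $i$.

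At the end, all transitions have only noises as inputs. Assign each noise to one maximal reach set containing its label, and group the noises accordingly. This is a representation (3).

*Part 2: from (3) to (2), along the directed edges.* Start from $k_i=g_i$. Treat the directed edges one at a time, in decreasing order of their heads. At each stage, we regard $k_j$ as a function of all the following inputs, and of no others:

- the parent values $x_{\mathrm{Pa}(j)}$;
- the shared noises of the directed edges at $j$ that have been treated;
- the causes $u_R$ with $j\in R$, except those for which $R$ contains the tail of a treated edge into $j$.

When $i\to j$ is treated, no edge into $i$ has been treated. So every $u_R$ with $i\in R$ is an input of $k_i$. Apply Proposition 2 with $k=k_i$, $q=k_j$ and $h=h_j$. Let $y$ be the list of all inputs of $k_i$. Let $t$ be the list of inputs of $k_j$ other than $x_i$ and the $u_R$ with $i\in R$. Use the shared noise $e_{ij}$, so far unused, as $e$. The density $p$ is unchanged, and the description of the inputs remains valid.

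All edges out of $j$ are treated before any edge into $j$. Once the last edge into $j$ has been treated, $k_j$ therefore stays fixed for the rest of Part 2. By (5), its average over all its hidden inputs is $h_j$.

*Part 3: removing the remaining causes.* Now $u_R$ enters only the transitions of those nodes of $R$ that have no parent in $R$. Since $R$ is a reach set, there are one or two such nodes.

If there is one, integrate $u_R$ out of its transition.

If there are two, say $i$ and $j$, then $\{i,j\}\in\mathcal S$ and $R=\mathrm{De}(i)\cup\mathrm{De}(j)$. Neither node is a parent of the other, so $e_{ij}$ was not used in Part 2. The pair determines $R$, so no other cause needs $e_{ij}$. Suppressing the other inputs, use Proposition 3 to write
$$k_j(x_j\mid u_R)=\int s(\theta\mid u_R)\,k_j'(x_j\mid\theta)\,d\theta,$$
and set
$$\pi(\theta)=\int s(\theta\mid u_R)\,du_R,\qquad k_i'(x_i\mid\theta)=\frac1{\pi(\theta)}\int k_i(x_i\mid u_R)\,s(\theta\mid u_R)\,du_R.$$
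Then
$$\int k_ik_j\,du_R=\int k_i'k_j'\,\pi\,d\theta,\qquad\int k_i\,du_R=\int k_i'\,\pi\,d\theta,\qquad\int k_j\,du_R=\int k_j'\,\pi\,d\theta.$$
Substitute $\theta=Q(e_{ij})$, where $Q$ is the quantile function of $\pi$.

In both cases we have removed $u_R$, while preserving $p$ and the average of each transition over its hidden inputs. After doing so for every $R$, we have a representation (2) with responses $h_j$. ∎

The argument also covers hidden causes with more than two children. Suppose that these causes may be vectors, and that the two ends of each directed edge have a common hidden parent. Define the reach of a cause as the set of its observed descendants. Parts 1 and 2 apply, with each $e_{ij}$ an extra coordinate of a common hidden parent. Each $u_R$ then enters only the children of a noise whose reach is $R$, and is absorbed into that noise.

### 3.3 Comparing causal structures

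From now on, MMD refers to a Gaussian kernel or a finite sum of Gaussian kernels. We use the fact that, among probability measures on $\mathbb R^d$, convergence in this MMD is equivalent to weak convergence [Simon-Gabriel et al., 2023]. Let $\gamma_\tau(x\mid u)$ be the transition proportional to $\exp(-(x-u)^2/\tau)$.

**Proposition 5. The inclusion order.** *For two structures on $V$, the following are equivalent:*

- *i) $\mathcal M(\mathcal S,\mathcal G)\subseteq\mathcal M(\mathcal S',\mathcal G')$;*
- *ii) every density in $\mathcal M(\mathcal S,\mathcal G)$ is an MMD limit of laws generated on $(\mathcal S',\mathcal G')$ by measurable mechanisms;*
- *iii) every reach set of $(\mathcal S,\mathcal G)$ lies in a reach set of $(\mathcal S',\mathcal G')$.*

*Two structures thus have the same regular model if and only if they have the same maximal reach sets. The model contains every smooth positive density on $I^d$ if and only if $\mathcal G$ has one source, or exactly two sources that are adjacent in $\mathcal S$.*

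*Proof.* Condition iii) implies i) by Proposition 4, after merging hidden causes in (3). Clearly i) implies ii).

Suppose that iii) fails. Then some $A\in\mathcal R(\mathcal S,\mathcal G)$ lies in no reach set of $(\mathcal S',\mathcal G')$. By Proposition 4, the density

$$p_\tau(x)=\int_I\prod_{i\in A}\gamma_\tau(x_i\mid u)\,du\tag{8}$$

belongs to $\mathcal M(\mathcal S,\mathcal G)$. Take $\varphi(x)=\min(1,\max(0,x))$. As $\tau\to0$, the left side of (4) under $p_\tau$ tends to $|A|^2/12$. The right side tends to $|A|(|A|-1)/12$. So $p_\tau$ violates (4) for small $\tau$. Since $\varphi$ is bounded and continuous, (4) passes to weak limits. By Proposition 1, ii) fails.

Every smooth positive density factorizes into transitions along a complete DAG. By Proposition 4, $\mathcal N(\{V\})$ is therefore the set of all such densities. By the equivalence just proved, a model contains them all exactly when $V$ is a reach set. Every node descends from a source, and a source descends only from itself. This gives the stated condition. ∎

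Condition iii) can be checked in polynomial time. The next statement shows that irregular mechanisms add nothing in the limit.

**Proposition 6. Irregular mechanisms.** *Every density on $I^d$ generated on $(\mathcal S,\mathcal G)$ by measurable mechanisms is a limit in total variation of densities in $\mathcal M(\mathcal S,\mathcal G)$.*

*Proof.* Write $X_i=\phi_i$, a measurable $I$-valued function of the noises that reach $i$. The smoothed densities $\mathbb E\prod_i\gamma_\tau(x_i\mid\phi_i)$ converge in $L^1$ to the given density as $\tau\to0$. For a continuous density, this follows from pointwise convergence in the interior and Scheffé's lemma. The general case follows because smoothing is an $L^1$ contraction.

Now fix $\tau$, and approximate each $\phi_i$ in $L^1$ by smooth $I$-valued functions of the same noises. Since $\gamma_\tau$ is bounded and Lipschitz, the resulting densities converge to the smoothed one. They have the form (3), so Proposition 4 applies. ∎

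### 3.4 Scoring causal graphs

Fix a skeleton $\mathcal S$, a law $P$ and a penalty $\lambda>0$. For $\Lambda\in(0,\infty]$, the population CGNN loss is
$$\mathcal L_\Lambda(\mathcal G)=\inf_{\widehat P}\mathrm{MMD}^2(P,\widehat P)+\lambda|\mathcal G|,$$
where $|\mathcal G|$ counts directed edges. The infimum is over laws generated by (1) with one-hidden-layer ReLU networks of any width. Each network must be $\Lambda$-Lipschitz when its inputs lie in $[-1,2]$.

The case $\Lambda=\infty$ is the unregularized loss. We allow finite $\Lambda$ because Lipschitz regularization is a known remedy for inconsistency in neural causal models [Tan et al., 2024].

**Proposition 7. What the score retains.** *Let $P$ have a smooth positive density $p$ on $I^d$. There is a finite $\Lambda_0$, depending on $p$ and $\mathcal S$, such that the following hold for all $\Lambda\ge\Lambda_0$ and $\lambda>0$.*

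- *i) If $p\in\mathcal M(\mathcal S,\mathcal G)$, then $\mathcal L_\Lambda(\mathcal G)=\lambda|\mathcal G|$.*
- *ii) Suppose in addition that $\mathcal G$ contains an edge $i\to j$ and another directed path from $i$ to $j$. Then deleting that edge lowers the loss by exactly $\lambda$.*
- *iii) If $\mathcal S$ is connected, every minimizer of $\mathcal L_\Lambda$ has at most $d-2$ edges.*

*The bound in iii) is sharp. For each connected $\mathcal S$ there is such a $p$ for which, at all small $\lambda$, every minimizer has exactly $d-2$ edges.*

*Proof.* For i), take a regular FCM with density $p$, and extend each mechanism smoothly to inputs in $[-1,2]$. Approximate it in $C^1$ by polynomials. Every polynomial is a finite sum of univariate polynomials of linear forms. Piecewise linear interpolation of these converges uniformly, and so do its derivatives off the knots.

We obtain one-hidden-layer ReLU networks that converge uniformly to the mechanisms and have bounded Lipschitz constants. By induction in topological order, the generated vectors converge uniformly in the noise. Hence the MMD tends to zero. There are finitely many DAGs, so one $\Lambda_0$ serves for all of them.

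For ii), the deletion changes no descendant set. By Proposition 4 it does not change the model, and i) applies to both graphs.

For iii), choose a spanning tree of $\mathcal S$ and one of its edges. Leave that edge unoriented, and orient the other tree edges away from it. The resulting DAG has $d-2$ edges and two adjacent sources. By Proposition 5 and i), its loss is $\lambda(d-2)$. Any graph with more edges has a larger loss.

For sharpness, take (8) with $A=V$ and $\tau$ small enough to violate (4). A DAG with at most $d-3$ edges has at least three sources, so $V$ is not one of its reach sets. As in Proposition 5, its MMD infimum is positive. For small $\lambda$, each of these finitely many DAGs has loss above $\lambda(d-2)$. ∎

## 4 Examples

### 4.1 Comparing v-structures and chains

The skeleton $A-B-C$ carries nine DAGs, which fall into two classes.

| DAGs | Maximal reach sets | Regular model |
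|---|---|---|
| The four in which $B$ has no child | $\{A,B\}$, $\{B,C\}$ | All smooth positive densities with $A$ independent of $C$ |
| The five in which $B$ has a child | $\{A,B,C\}$ | All smooth positive densities |

The first row follows from the factorization $p(a)p(c)p(b\mid a,c)$. The v-structure is equivalent to the DAG with no edges, and either chain reproduces each of its densities exactly.

### 4.2 Orienting an edge without learning its effect

Consider the star with centre $C$, oriented as $A\to C\leftarrow B$ and $C\to D$. Its maximal reach sets are $\{A,C,D\}$ and $\{B,C,D\}$.

Both sets must be closed under descendants in any equivalent DAG on this skeleton. This excludes $C\to A$ and $C\to B$. If $C\to D$ were absent too, all reach sets would have at most two elements. So $C\to D$ belongs to every equivalent DAG, and reach sets can carry information about direction. Yet by Proposition 4, the response of $D$ to $\mathrm{do}(C=c)$ can be any transition, including one that ignores $c$.

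### 4.3 Fitting a hidden common cause

With $A=V$ and $\tau$ small, density (8) comes from a single hidden cause, and no observed variable acts on another. On the complete skeleton, with small $\lambda$ and $\Lambda\ge\Lambda_0$, the optimal CGNN graph nevertheless has $d-2$ directed edges. All of them are spurious.

## 5 Conclusion

We classified the regular models of the confounded CGNN class, for every skeleton and DAG. Their observational content is exactly the family of maximal reach sets, and the observed density places no restriction on the responses. For smooth positive densities, the representation guarantee of CGNN can be strengthened completely: on a rooted spanning tree, no factorization hypothesis is needed. For the same reason, no measure of fit can reject such a tree.

Open questions include i) exact representations for merely continuous densities or densities with zeros, ii) the size of $\Lambda_0$, which we have not estimated and below which a Lipschitz bound may still separate graphs, and iii) the classification when only some directed edges are confounded.

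## References

- M. M. Ansanelli, E. Wolfe and R. W. Spekkens. The observational partial order of causal structures with latent variables. arXiv preprint, 2025.
- P. Boeken, E. Skapinakis, K. Genin and J. M. Mooij. Topological criteria for hypothesis testing with finite-precision measurements. arXiv:2601.13946, 2026.
- B. Bonet. Instrumentality tests revisited. *UAI*, 2001.
- R. J. Evans. Graphs for margins of Bayesian networks. *Scandinavian Journal of Statistics*, 2016.
- R. J. Evans. Dependency in DAG models with hidden variables. *UAI*, 2021.
- T. Fritz. Beyond Bell's theorem: correlation scenarios. *New Journal of Physics*, 2012.
- O. Goudet, D. Kalainathan, P. Caillou, I. Guyon, D. Lopez-Paz and M. Sebag. Causal generative neural networks. arXiv:1711.08936, 2017.
- F. Gunsilius. Nontestability of instrument validity under continuous treatments. *Biometrika*, 2021. Preprint arXiv:1806.09517.
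- A. Kela, K. von Prillwitz, J. Åberg, R. Chaves and D. Gross. Semidefinite tests for latent causal structures. *IEEE Transactions on Information Theory*, 2020.
- S. Lauritzen. Total variation convergence preserves conditional independence. arXiv:2401.06177, 2024.
- J. Pearl. On the testability of causal models with latent and instrumental variables. *UAI*, 1995.
- R. D. Shah and J. Peters. The hardness of conditional independence testing and the generalised covariance measure. *Annals of Statistics*, 2020.
- C.-J. Simon-Gabriel, A. Barp, B. Schölkopf and L. Mackey. Metrizing weak convergence with maximum mean discrepancies. *Journal of Machine Learning Research*, 2023.
- B. Steudel and N. Ay. Information-theoretic inference of common ancestors. *Entropy*, 2015.
- J. Tan, J. Blanchet and V. Syrgkanis. Consistency of neural causal partial identification. arXiv:2405.15673, 2024.
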